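# A Bisection Proof of Asymptotic Normality for Intensity Estimates from Mixing Spatial Point Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression coefficients in the intensity of a spatial point process are often estimated by maximizing the Poisson likelihood, even when the events are dependent. Guan and Loh (2007) showed that this estimator, if consistent, is asymptotically normal under strong mixing, integrable cumulants up to order four, and regularity of the model and the windows. We give a short proof that uses neither big and small blocks nor Stein's method. A single cut through a set shows that a worst-case distance from normality satisfies $\delta(a)\le 2\delta(a/2)$, and a fourth moment bound then forces $\delta=0$. We state two conditions that are implicit in the original proof, a gradient bound and a variance lower bound, and show that the theorem fails if either is omitted. The same moment bound gives a short proof of the $L_2$ consistency of the thinned block bootstrap for second-order reweighted stationary processes, when the intensity is known, it and its gradient are bounded, and the number of resamples grows.

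KEY WORDS: Bisection, Block Bootstrap, Central Limit Theorem, Inhomogeneous Spatial Point Process.

## 1 Introduction

A common goal in the analysis of a spatial point pattern is to relate the abundance of events to covariates. Let $N$ be a point process on $\mathbb R^2$ with intensity $\lambda(\mathbf s;\beta)$, where $\beta$ is a $p\times1$ parameter vector. If $N$ is observed on a window $D_n$, an estimator $\hat\beta_n$ is obtained by maximizing

$$U_n(\beta)=\frac1{|D_n|}\sum_{\mathbf x\in N\cap D_n}\log\lambda(\mathbf x;\beta)-\frac1{|D_n|}\int_{D_n}\lambda(\mathbf s;\beta)\,d\mathbf s. \tag{1}$$

Schoenberg (2005) studied the consistency of such estimators for non-Poisson processes, and Waagepetersen (2007) obtained asymptotic normality for Neyman–Scott processes. The main result of Guan and Loh (2007), hereafter GL, is asymptotic normality under a mixing condition, with no model for the dependence. GL also introduced a thinned block bootstrap to estimate the variance.

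The difficult step is the central limit theorem for the score. GL use Bernstein's blocking method, and refer to Guan *et al.* (2004) for the final details. One fills the window with a growing number of separated squares, balances their size and spacing against the mixing rate, controls the squares lost at the boundary, replaces the block sums by independent copies, and applies Lyapunov's theorem. This scheme remains in use (e.g. Yang and Guan, 2024, Appendix F). A second approach is Stein's method (Bolthausen, 1982; Biscio and Waagepetersen, 2019). It uses mixing coefficients in which one set has unrestricted shape and size, whereas GL's coefficient concerns only translates of a compact convex set. A third approach uses cumulants of all orders (e.g. Błaszczyszyn *et al.*, 2019), whereas GL assume only four.

In this paper, we replace the blocking scheme by one cut. Let $\delta(a)$ be the largest limiting distance from normality of the score, scaled by $1/n$, over subsets of a connected window that have area at most $an^2$. Cutting such a set in half gives $\delta(a)\le2\delta(a/2)$. Taylor's formula gives $\delta(a)=O(a^{3/2})$ as $a\to0$. Hence $\delta=0$. Mixing is only ever applied to two congruent squares, and no central limit theorem is quoted. The only mixing tool is Davydov's covariance inequality.

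Section 2 states GL's theorem, together with two conditions that their proof uses tacitly. Section 3 treats their bootstrap theorem. The proofs are in Appendices A and B, and Appendix C shows that neither of the two conditions can be omitted.

We note that halving is an old idea. For independent summands, the gain of $2^{-1/2}$ at each halving is the contraction in the fixed point proof of the central limit theorem by Hamedani and Walter (1984); see Ott (2023) for an account. Tsirelson (2008) used repeated splitting for stationary random fields that admit a coupling with exponential moments. Our contribution is to apply the idea to a supremum over sets, taking the limit in $n$ before iterating. Stationarity is then unnecessary, and the errors from successive cuts never have to be summed. The cumulant identities and the discretization used below are standard. For later block variance estimators in this setting, see Guan (2009).

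## 2 Notation and Asymptotic Normality

Let $\beta_0$ be the true parameter, and write $\lambda(\mathbf s)=\lambda(\mathbf s;\beta_0)$. The gradient and Hessian in $\beta$ are $\lambda^{(1)}$ and $\lambda^{(2)}$. Let $Q_k$ be the $k$th-order cumulant function of $N$, i.e. the density of its $k$th factorial cumulant measure, so that $Q_1=\lambda$. A prime denotes transposition, $\|X\|_q$ is the $L_q$ norm, and $c,C$ are positive constants that may change from line to line. Inequalities involving $n$ are meant for large $n$.

The windows $D_n$ are bounded, with boundaries made of finitely many rectifiable closed curves of total length $|\partial D_n|$. They need not be connected or nested. We assume

$$C_1n^2\le|D_n|\le C_2n^2,\qquad|\partial D_n|\le C_2n. \tag{2}$$

For two $\sigma$-algebras, the strong mixing coefficient is the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over events $A_1$ in the first and $A_2$ in the second. Let $\alpha(v;w)$ be the largest such coefficient between the restrictions of $N$ to $G$ and to $G+\mathbf s$. Here $G$ is compact and convex, $|G|\le v$, and the two sets are at least $w$ apart; the maximum norm and the Euclidean norm serve equally well. We assume

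$$\sup_v\frac{\alpha(v;w)}{v}=O(w^{-\epsilon})\quad\text{as }w\to\infty,\text{ for some }\epsilon>2. \tag{3}$$

The next two conditions are required for all $\mathbf s$, and for all $\beta$ in some ball centered at $\beta_0$:

$$\lambda(\mathbf s;\beta)\ge c, \tag{4}$$

$$\lambda^{(2)}(\mathbf s;\beta)\text{ exists and }\|\lambda^{(2)}(\mathbf s;\beta)\|\le C. \tag{5}$$

For the cumulants, we assume

$$\sup_{\mathbf s_1}\int\cdots\int|Q_k(\mathbf s_1,\dots,\mathbf s_k)|\,d\mathbf s_2\cdots d\mathbf s_k\le C,\qquad k=2,3,4. \tag{6}$$

Conditions (2)–(6) are those of GL, except that we do not need continuity of $\lambda^{(2)}$. With $u_0=\lambda^{(1)}(\cdot\,;\beta_0)/\lambda$, define

$$A_n=\int_{D_n}u_0u_0'\,\lambda\,d\mathbf s,\qquad B_n=A_n+\iint_{D_n^2}u_0(\mathbf s_1)u_0(\mathbf s_2)'\,Q_2(\mathbf s_1,\mathbf s_2)\,d\mathbf s_1d\mathbf s_2,$$

and $\Sigma_n=|D_n|A_n^{-1}B_nA_n^{-1}$. GL's proof treats the score variance $B_n$ as being of exact order $|D_n|$. We make this explicit by assuming

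$$\|\lambda^{(1)}(\mathbf s;\beta)\|^2\le C\lambda(\mathbf s;\beta)\quad\text{for all }\mathbf s\text{ and all }\beta\text{ in the ball}, \tag{7}$$

$$B_n\ge c|D_n|I_p. \tag{8}$$

Condition (7) follows from (4) if $\lambda^{(1)}$ is bounded, as in a log-linear model with bounded covariates. It is also automatic if (4) and (5) hold for all $\beta\in\mathbb R^p$. Indeed, Taylor's formula then gives $0\le\lambda(\mathbf s;\beta-\lambda^{(1)}/C)\le\lambda(\mathbf s;\beta)-\|\lambda^{(1)}\|^2/(2C)$, which is Glaeser's (1963) inequality. Condition (8) is the usual nondegeneracy condition. For a Poisson or Cox process $B_n\ge A_n$, so it holds whenever $A_n\ge c|D_n|I_p$.

**Theorem 1** (Guan and Loh, 2007). *Suppose that (2)–(8) hold and that $\hat\beta_n\to\beta_0$ in probability. Then*

$$|D_n|^{1/2}\Sigma_n^{-1/2}(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I_p).$$

*Proof.* See Appendix A. □

As in GL, the matrices $\Sigma_n$ are not required to converge.

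## 3 Thinned Block Bootstrap

### 3.1 The Estimator

In this section $\beta_0$ is known, as in GL's Theorem 2, and $N$ is second-order reweighted stationary:

$$Q_2(\mathbf s_1,\mathbf s_2)=\lambda(\mathbf s_1)\lambda(\mathbf s_2)\{g(\mathbf s_1-\mathbf s_2)-1\}.$$

Put $\rho_n=\inf_{D_n}\lambda$ and $Z=\lambda^{(1)}(\cdot\,;\beta_0)$. Keep each event $\mathbf x\in N\cap D_n$ independently with probability $\rho_n/\lambda(\mathbf x)$. The resulting process $\Psi$ has intensity $\rho_n$ and pair correlation function $g$ on $D_n$. The statistic $S_n=\sum_{\mathbf x\in\Psi}Z(\mathbf x)$ satisfies

$$\operatorname{Cov}(S_n)=\rho_n\int_{D_n}ZZ'\,d\mathbf s+\rho_n^2(B_n-A_n),$$

so an estimate of $\operatorname{Cov}(S_n)$ yields one of $B_n$.

Let $D_n$ be partitioned into blocks $D^i=D_{l(n)}+\mathbf c_i$, $i=1,\dots,k_n$, where $l(n)\to\infty$ and $k_n\to\infty$. Thus (2) applies to the blocks at their own scale. Draw $J_1,\dots,J_{k_n}$ independently and uniformly from $\{1,\dots,k_n\}$, and set

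$$S_n^*=\sum_{i=1}^{k_n}\ \sum_{\mathbf x\in\Psi\cap D^{J_i}}Z(\mathbf x-\mathbf c_{J_i}+\mathbf c_i).$$

GL's estimator $\hat V_n$ is the sample covariance matrix of $m_n\ge2$ such draws, averaged over $K\ge1$ thinnings. We allow $m_n=\infty$, meaning the exact bootstrap covariance. This is the case that GL's proof treats.

### 3.2 Consistency

The bias is governed by

$$\gamma_n=\frac1{|D_{l(n)}|}\int_{D_{l(n)}}\int_{\mathbb R^2\setminus D_{l(n)}}|g(\mathbf s_1-\mathbf s_2)-1|\,d\mathbf s_1d\mathbf s_2 .$$

GL's boundary condition, their (12), applied to the blocks, says that

$$\gamma_n\le C|D_{l(n)}|^{-1/2}. \tag{9}$$

Like GL's proof, ours uses boundedness of $Z$ and $\rho_n$. Both are bounded if $\lambda$ is bounded and (7) holds.

**Theorem 2.** *In the setting of Section 3.1, suppose that (2), (4) and (6) hold and that $Z$ and $\rho_n$ are bounded. Then $\gamma_n\to0$ and*

$$\frac1{|D_n|^2}\,\mathrm E\|\hat V_n-\operatorname{Cov}(S_n)\|^2\le C\Big(\frac1{k_n}+\gamma_n^2+\frac1{Km_n}\Big).$$

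*In particular, the left side tends to zero if $Km_n\to\infty$. If (9) holds and $m_n=\infty$, it is at most $C(1/k_n+1/|D_{l(n)}|)$.*

*Proof.* See Appendix B. □

The last two assertions are GL's Theorem 2, with the role of the number of resamples made explicit.

## Appendix A: Proof of Theorem 1

For a bounded Borel function $f$ with bounded support, let

$$T(f)=\sum_{\mathbf x\in N}f(\mathbf x)-\int f\lambda\,d\mathbf s.$$

Call $f$ *admissible* if $f^2(1+\lambda)\le C$. Constants below may depend on this $C$.

**Lemma 1.** *Assume (6). For $r=2,3,4$ there is a measure $\mu_r$ on $(\mathbb R^2)^r$, with $\mu_r(G\times(\mathbb R^2)^{r-1})\le C|G|$ for all Borel $G$, such that*

$$|\operatorname{Cum}\{T(f_1),\dots,T(f_r)\}|\le C\mu_r(G_1\times\cdots\times G_r)$$

*whenever each $f_i$ is admissible and vanishes outside $G_i$. In particular, if $f$ is admissible and vanishes outside $G$, then*

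$$\mathrm E\,T(f)^2\le C|G|,\qquad \mathrm E\,T(f)^4\le C(|G|+|G|^2). \tag{10}$$

*Proof.* The relation between ordinary and factorial cumulants (Daley and Vere-Jones, 1988, Chapter 5) reads

$$\operatorname{Cum}\{T(f_1),\dots,T(f_r)\}=\sum_{\{I_1,\dots,I_q\}}\int\Big\{\prod_{j=1}^q\prod_{i\in I_j}f_i(\mathbf s_j)\Big\}Q_q(\mathbf s_1,\dots,\mathbf s_q)\,d\mathbf s_1\cdots d\mathbf s_q,$$

where the sum is over partitions of $\{1,\dots,r\}$. The integrand is at most $C|Q_q|$ in modulus if $q\ge2$, and at most $C$ if $q=1$. For each partition, take the measure with density $|Q_q|$, or density 1 if $q=1$, and map it to $(\mathbb R^2)^r$ by placing $\mathbf s_j$ in the positions $I_j$. Let $\mu_r$ be the sum of these images. Its marginal bound is (6). Finally, the fourth moment of a centered variable is its fourth cumulant plus three times its squared variance. □

For a centered random variable $X$, we measure the distance from normality by

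$$\Delta(X)=\big|\mathrm Ee^{iX}-e^{-\mathrm EX^2/2}\big|.$$

**Lemma 2.** *Let $X$ and $Y$ be centered with finite fourth moments, and let $\alpha$ be the mixing coefficient between $\sigma(X)$ and $\sigma(Y)$. Then*

(a) $\Delta(X)\le\|X\|_4^3+\|X\|_4^4$;

(b) $\Delta(X+Y)\le\Delta(X)+2\|Y\|_2$;

(c) $\Delta(X+Y)\le\Delta(X)+\Delta(Y)+C\alpha^{1/2}(1+\|X\|_4\|Y\|_4)$.

*Proof.* The two terms in $\Delta(X)$ differ from $1-\mathrm EX^2/2$ by at most $\mathrm E|X|^3/6$ and $(\mathrm EX^2)^2/8$. This gives (a). Part (b) holds because $t\mapsto e^{it}$ and $t\mapsto e^{-t^2/2}$ are 1-Lipschitz. For (c), the triangle inequality gives

$$\Delta(X+Y)\le\big|\mathrm Ee^{i(X+Y)}-\mathrm Ee^{iX}\,\mathrm Ee^{iY}\big|+\Delta(X)+\Delta(Y)+|\mathrm EXY|.$$

Davydov's (1968) inequality states that $|\operatorname{Cov}(\xi,\zeta)|\le C\alpha^{1/2}\|\xi\|_4\|\zeta\|_4$, with $C$ absolute, for real $\xi$ and $\zeta$ measurable with respect to the two $\sigma$-algebras (see also Doukhan, 1994, Section 1.2.2). Apply it to $X$ and $Y$, and to their sines and cosines. □

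The next lemma is the central limit theorem. Write $T_n(f)=T(f1_{D_n})$.

**Lemma 3.** *Assume (2), (3) and (6). If the functions $f_n$ are admissible with a common constant, then $\Delta\{T_n(f_n)/n\}\to0$.*

*Proof.* For a Borel set $G\subset D_n$, put $X_n(G)=T(f_n1_G)/n$ and $\Delta_n(G)=\Delta\{X_n(G)\}$. All squares and strips below are parallel to the axes.

*One cut.* Suppose that $G$ lies in a square of side $R$. Let an open strip of width $w$ meet this square, dividing $G$ into a part $G_0$ inside the strip and parts $G_1,G_2$ on its two sides. Then $G_1$ and $G_2$ lie in two closed squares of side $R$ that are translates of each other, at distance $w$. By (10), the fourth moments of $X_n(G_1)$ and $X_n(G_2)$ are bounded. Hence Lemma 2(b,c), (10) and (3) give, for large $w$,

$$\Delta_n(G)\le\Delta_n(G_1)+\Delta_n(G_2)+C|G_0|^{1/2}/n+CRw^{-\epsilon/2}. \tag{11}$$

*Bisection.* For $a>0$, define

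$$\delta(a)=\limsup_{n\to\infty}\ \sup_G\Delta_n(G),$$

where $G$ ranges over Borel subsets of $D_n$ that have area at most $an^2$ and lie in a square of side $2C_2n$. Given such a $G$, choose a vertical line that bisects its area. Center on it a strip of width $w=n^\eta$, where $2/\epsilon<\eta<1$. The last two terms in (11) are $O(n^{(\eta-1)/2})$ and $O(n^{1-\eta\epsilon/2})$, uniformly in $G$. Both tend to zero, so

$$\delta(a)\le2\delta(a/2).$$

On the other hand, Lemma 2(a) and (10) give $\delta(a)\le C(a^{3/2}+a^2)$. Therefore

$$\delta(a)\le2^j\delta(2^{-j}a)\le C(2^{-j/2}a^{3/2}+2^{-j}a^2)\quad\text{for every }j,$$

and $\delta(a)=0$. If $D_n$ is connected, its diameter is at most $|\partial D_n|\le C_2n$, so $\limsup_n\Delta_n(D_n)\le\delta(C_2)=0$ and the proof is complete.

*Disconnected windows.* In general, the diameters of the components of $D_n$ sum to at most $C_2n$. We show by induction on $j$ that $\Delta_n(G)\to0$ uniformly over unions $G$ of at most $j$ components. Let $R$ be the side of a smallest square containing $G$. If $R\le2C_2n$, as always happens for $j=1$, use $\delta(C_2)=0$. Otherwise, one coordinate projection of $G$ spans a length $R$, but consists of at most $j$ intervals of total length at most $R/2$. It therefore has a gap of width $w\ge R/(2j)$. Cut along this gap. In (11), $G_0$ is empty, $G_1$ and $G_2$ have fewer components, and the last term is $O(n^{1-\epsilon/2})$. This completes the induction.

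For fixed $m$, at most $C_2m$ components have diameter $n/m$ or more, and the others have total area at most $C_2n^2/m$. Lemma 2(b) and (10) now give $\limsup_n\Delta_n(D_n)\le Cm^{-1/2}$. Let $m\to\infty$. □

**Proof of Theorem 1.** It remains to linearize the score. Write $\beta=\beta_0+h$, with $\beta$ in the ball, whose radius we may take to be at most 1. Let $u_h=\lambda^{(1)}(\cdot\,;\beta)/\lambda(\cdot\,;\beta)$.

By (4) and (7), the gradient $u_h$ of the log intensity is bounded. Thus $\lambda(\cdot\,;\beta)/\lambda$ is bounded above and below, and $|\lambda(\cdot\,;\beta)-\lambda|\le C\|h\|\lambda$. The derivative of $u_h$ is $\lambda^{(2)}(\cdot\,;\beta)/\lambda(\cdot\,;\beta)-u_hu_h'$, so (5) and (7) give

$$\|u_0\|^2\le C/\lambda,\qquad\|u_h-u_{\tilde h}\|\le C\|h-\tilde h\|/\lambda. \tag{12}$$

Also $\lambda(\cdot\,;\beta)-\lambda=\lambda u_0'h+O(\|h\|^2)$ by (5). Hence, with $R_n(h)=T_n(u_h-u_0)$,

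$$\begin{aligned}|D_n|U_n^{(1)}(\beta)&=T_n(u_h)-\int_{D_n}u_h\{\lambda(\mathbf s;\beta)-\lambda(\mathbf s)\}\,d\mathbf s\\&=T_n(u_0)+R_n(h)-A_nh+O(n^2\|h\|^2).\end{aligned} \tag{13}$$

We next bound $R_n$ uniformly in $h$. By (4), (10) and (12), $\mathrm E\|R_n(h)\|\le Cn\|h\|$. By (12), $R_n$ is Lipschitz with constant

$$L_n=C\Big\{\sum_{\mathbf x\in N\cap D_n}1/\lambda(\mathbf x)+|D_n|\Big\}=O_P(n^2).$$

Put $\tau=1/\log n$. Round each coordinate of $h$ toward zero, to 0 or to a number $\pm(1-\tau)^j$ with $0\le j\le\lceil2\log^2n\rceil$. The result $\tilde h$ takes $O(\log^{2p}n)$ values, and satisfies $\|\tilde h\|\le\|h\|$ and $\|h-\tilde h\|\le\tau\|h\|+\sqrt p\,n^{-2}$. Let $M_n$ be the maximum of $\|R_n(\tilde h)\|/\|\tilde h\|$ over the nonzero values of $\tilde h$. Bounding the maximum by the sum gives $\mathrm EM_n\le Cn\log^{2p}n$. So, uniformly in $h$,

$$\|R_n(h)\|\le(M_n+\tau L_n)\|h\|+\sqrt p\,n^{-2}L_n=o_P(n^2)\|h\|+O_P(1).$$

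By consistency, (13) vanishes at $\hat h=\hat\beta_n-\beta_0$ with probability tending to one. Thus

$$A_n\hat h=T_n(u_0)+o_P(n^2)\|\hat h\|+O_P(1). \tag{14}$$

The vector $T_n(u_0)$ has covariance matrix $B_n$, and is $O_P(n)$ by (10) and (12). For any $t\in\mathbb R^p$, the inequality $2|xy|\le x^2+y^2$, the symmetry of $Q_2$, (6) and (4) give

$$t'(B_n-A_n)t\le C\int_{D_n}(t'u_0)^2\,d\mathbf s\le C\,t'A_nt.$$

Hence (8) implies $A_n\ge cn^2I_p$. It follows from (14) that $\hat h=O_P(1/n)$, and then that $A_n\hat h=T_n(u_0)+o_P(n)$.

Finally, let $H_n=|D_n|^{1/2}\Sigma_n^{-1/2}A_n^{-1}$. Since $H_nB_nH_n'=I_p$, condition (8) gives $\|H_n\|\le C/n$. Therefore

$$|D_n|^{1/2}\Sigma_n^{-1/2}\hat h=H_nT_n(u_0)+o_P(1).$$

For fixed $t$, the functions $f_n=n\,t'H_nu_0$ are admissible with a common constant, and $T_n(f_n)/n=t'H_nT_n(u_0)$ has variance $\|t\|^2$. Lemma 3 says that $\mathrm E\exp\{it'H_nT_n(u_0)\}\to e^{-\|t\|^2/2}$. The theorem follows from Lévy's continuity theorem. □

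## Appendix B: Proof of Theorem 2

Write $k=k_n$, $l=l(n)$ and $v=|D_l|=|D_n|/k$. By (4) and (6), $g-1$ is integrable. The points of $D_l$ that leave $D_l$ under a shift by $\mathbf u$ have area at most $\|\mathbf u\||\partial D_l|$. So by (2) and dominated convergence,

$$\gamma_n\le\int|g(\mathbf u)-1|\min(1,C\|\mathbf u\|/l)\,d\mathbf u\to0.$$

Applying the scalar case to $t'Z$ and polarizing, we may assume that $Z$ is scalar. Thinning multiplies each $Q_q$ by retention probabilities, so Lemma 1 holds for $\Psi$ with constants independent of $n$. Since $\rho_n$ is bounded, all bounded functions on $D_n$ are admissible for $\Psi$. Define

$$\xi_{ij}=\sum_{\mathbf x\in\Psi\cap D^j}Z(\mathbf x-\mathbf c_j+\mathbf c_i)-\rho_n\int_{D^i}Z\,d\mathbf s,\qquad\bar\xi_i=\frac1k\sum_j\xi_{ij}.$$

These variables are centered, and $\sigma_i^2=\mathrm E\xi_{ij}^2$ does not depend on $j$, by second-order stationarity. Up to a nonrandom constant, $S_n=\sum_i\xi_{ii}$ and $S_n^*=\sum_i\xi_{iJ_i}$. Thus $V^*=\operatorname{Var}(S_n^*\mid\Psi)$ satisfies

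$$V^*-\operatorname{Var}(S_n)=\frac1k\sum_i\sum_j(\xi_{ij}^2-\sigma_i^2)-\sum_i\bar\xi_i^{\,2}-\sum_{i\ne j}\operatorname{Cov}(\xi_{ii},\xi_{jj}). \tag{15}$$

For centered variables, $\operatorname{Cov}(X^2,Y^2)=\operatorname{Cum}(X,X,Y,Y)+2\operatorname{Cov}(X,Y)^2$. Lemma 1 therefore gives, for each $i$,

$$\begin{aligned}\operatorname{Var}\Big(\sum_j\xi_{ij}^2\Big)&\le C\sum_{j,q}\big\{\mu_4(D^j\times D^j\times D^q\times D^q)+\mu_2(D^j\times D^q)^2\big\}\\&\le C(1+v)|D_n|\le C|D_n|^2/k.\end{aligned}$$

By Minkowski's inequality, the first term in (15) has $L_2$ norm at most $C|D_n|/\sqrt k$. Next, $k\bar\xi_i$ is a centered sum over $\Psi$ of a bounded function, so (10) gives $\|\bar\xi_i^{\,2}\|_2\le C|D_n|/k^2$. The second term thus has norm at most $C|D_n|/k$. The third term is at most

$$C\sum_i\int_{D^i}\int_{\mathbb R^2\setminus D^i}|g(\mathbf s_1-\mathbf s_2)-1|\,d\mathbf s_1d\mathbf s_2=C|D_n|\gamma_n$$

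in absolute value. Hence $\|V^*-\operatorname{Var}(S_n)\|_2\le C|D_n|(k^{-1/2}+\gamma_n)$. Averaging over $K$ thinnings preserves this bound, which proves the theorem for $m_n=\infty$.

Now let $m_n$ be finite. Given the thinned patterns, the $K$ sample variances are independent and unbiased for their respective $V^*$. Each has conditional variance at most $2\nu/m_n$, where $\nu$ is the conditional fourth central moment of $S_n^*$. As the $J_i$ are independent,

$$\nu\le3(V^*)^2+\frac1k\sum_{i,j}(\xi_{ij}-\bar\xi_i)^4.$$

The bound on $V^*$ and (10) give $\mathrm E\nu\le C(|D_n|^2+kv^2)\le C|D_n|^2$. Resampling therefore adds at most $C|D_n|^2/(Km_n)$ to the mean squared error. □

## Appendix C: Justification for Conditions (7) and (8)

In both examples, the cells of the unit lattice receive independent numbers of points, placed independently and uniformly within each cell. The dependence has finite range, so (3) holds. We take $\lambda(\mathbf s;\beta)=\beta\theta(\mathbf s)$, with $\theta\ge1$ and $\beta$ near $\beta_0=1$, so (4) and (5) hold. Then $\hat\beta_n=N(D_n)/\int_{D_n}\theta$, and the statistic in Theorem 1 is the standardized count

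$$\{N(D_n)-\mathrm EN(D_n)\}\big/\{\operatorname{Var}N(D_n)\}^{1/2}.$$

*Condition (8) cannot be omitted.* Put exactly one point in each cell, so that $\theta=1$. The function $Q_k$ is bounded and vanishes unless its arguments share a cell, so (6) holds, as does (7). Let $D_n=[0,n]^2\cup([n,n+\frac12]\times[0,1])$. Then $N(D_n)-n^2$ is Bernoulli with mean $1/2$. The estimator is consistent, but the standardized count equals $\pm1$.

*Condition (7) cannot be omitted.* Let $\theta=j!$ on the diagonal cell $[j-1,j)^2$ for $j\ge1$, and $\theta=1$ elsewhere. Give the other cells Poisson counts with mean 1. Give the $j$th diagonal cell a count that takes at most five values and has the same first four moments as a Poisson variable with mean $j!$. Such a count exists by Carathéodory's theorem, because the mean of a random vector in $\mathbb R^4$ lies in the convex hull of its range.

Now $Q_2=Q_3=Q_4=0$. For $D_n=[0,n)^2$ we have $A_n=B_n\sim n!$, so (8) holds and $\hat\beta_n$ is consistent. All cells but the last diagonal one together contribute variance $o(n!)$. The standardized count is thus within $o_P(1)$ of a variable with at most five values, and cannot be asymptotically normal.
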